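# A Differentially Private Donsker Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donsker's theorem and the bootstrap for the empirical process are the basic tools for inference that is uniform over a class of sets. Both hold for every class of finite VC dimension. A private data release inherits them if its uniform error is of smaller order than the sampling error $n^{-1/2}$. However, the available guarantees for general infinite classes do not go below this order.

We show that a private Donsker theorem holds if and only if the class has finite Littlestone dimension. For every such class we construct a private synthetic sample whose empirical process has the classical Gaussian limit and can be bootstrapped at no further privacy cost. We also determine, up to logarithmic factors, the optimal error of a private release for each Littlestone class. For VC dimension $d$ it is at most $\tilde O((\epsilon n)^{-1/2-1/(2d)})$, and this exponent is attained. For every other class, each private estimator fails to be $\sqrt n$-consistent at some fixed distribution.

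## 1 Introduction

Much of modern data analysis rests on records of individuals, and accurate answers to many counting queries can suffice to reconstruct these records (Dinur and Nissim, 2003). *Differential Privacy* (DP), due to Dwork et al. (2006), is the standard protection against such attacks. For a finite-dimensional parameter it is often asymptotically free (Smith, 2011), and private resampling methods provide confidence intervals (Wang et al., 2022; Chadha et al., 2024).

Learning theory and non-parametric statistics need guarantees that are uniform over a class $\mathcal H$ of sets. For a VC class, the empirical process $\sqrt n(P_n-P)$ converges to a Gaussian process (Dudley, 1978), and the bootstrap estimates this limit (Giné and Zinn, 1990). Releasing $P_n$ privately with uniform error $\alpha$ is called *sanitization* (Blum et al., 2008). It is possible with finitely many samples exactly when $\mathcal H$ has finite Littlestone dimension (Alon et al., 2019; Bun et al., 2020; Bousquet et al., 2020; Ghazi et al., 2021). To our knowledge, all published sample size bounds for general Littlestone classes are at least quadratic in $1/\alpha$, so they do not preserve the limit distribution. Li et al. (2025) obtain the order $\alpha^{-3/2}$ for a weaker task, which only separates light sets from heavy ones.

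More is known for finite classes on finite domains. The error $\tilde O(n^{-1/2})$ of Hardt and Rothblum (2010) is optimal in the worst case (Bun et al., 2014). Discrepancy governs the *average* error over a given class (Muthukrishnan and Nikolov, 2012; Nikolov et al., 2013; Nikolov, 2015). For the uniform error at VC dimension $d$, the bound of Nikolov et al. (2026) gives the order $n^{-1/2-1/(6d)}$. These uniform bounds grow with the sizes of the class and the domain, and are void for infinite classes.

**Our contribution:** We determine the classes for which privacy is asymptotically free, and the rate at which its cost vanishes. First, for every Littlestone class we give a mechanism whose uniform error is optimal for that class up to logarithmic factors. In particular, $\tilde O(\epsilon^{-1}\alpha^{-2d/(d+1)})$ samples suffice for sanitization. The main ingredient is a private net, which reduces the class to a finite one with an error of only $\tilde O(1/(\epsilon n))$. Second, we deduce a private Donsker theorem, bootstrap consistency and asymptotically exact simultaneous confidence bands. Third, we prove a converse that holds at a fixed distribution, and not only in the minimax sense.

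**Structure of the paper:** Section 2 collects definitions and known results. Section 3 presents the mechanism and its guarantees, and Section 4 works out examples. All proofs are in the appendix.

## 2 Background

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be non-empty. For a dataset $S=(x_1,\dots,x_n)$ we write $f(S)=\sum_i f(x_i)$ and denote its empirical distribution by $P_S$. We put $Pf=\int f\,dP$ and $\|P-Q\|_{\mathcal H}=\sup_{h\in\mathcal H}|Ph-Qh|$. Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ also hides logarithmic factors and constants depending on $\mathcal H$.

### 2.1 Differential Privacy

Write $\mu\approx_{\epsilon,\delta}\nu$ if $\mu(E)\le e^\epsilon\nu(E)+\delta$ and $\nu(E)\le e^\epsilon\mu(E)+\delta$ for all events $E$.

**Definition 2.1.** A mechanism $M$ is *$(\epsilon,\delta)$-DP* if $M(S)\approx_{\epsilon,\delta}M(S')$ for all $S,S'\in\mathcal X^n$ that differ in one entry. A mechanism on datasets of size at most $n$ is *$(\epsilon,\delta)$-insertion-private* if the same holds whenever $S'$ is $S$ with one record inserted.

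**Theorem 2.1** (see Dwork and Roth, 2014).

1. Both notions are preserved by post-processing, and their parameters add under adaptive composition.
2. The ends of a chain of $s$ relations $\approx_{\epsilon,\delta}$ satisfy $\approx_{s\epsilon,\delta'}$ with $\delta'=\delta(e^{s\epsilon}-1)/(e^\epsilon-1)$.
3. Let $\epsilon<1$, and suppose an insertion changes a vector by at most $\Delta$ in Euclidean norm. Adding independent centered Gaussian noise of variance $2\Delta^2\log(2/\delta)/\epsilon^2$ to its coordinates is $(\epsilon,\delta)$-insertion-private.

### 2.2 Littlestone classes and discrepancy

A class *shatters* a complete binary tree with points at its inner nodes if the labels along every branch are realized by some member. The *Littlestone dimension* $\operatorname{Ldim}$ is the largest depth of a shattered tree, with $\operatorname{Ldim}(\emptyset)=-1$. The *dual class* $\mathcal H^*$ consists of the functions $h\mapsto h(x)$, $x\in\mathcal X$. Define

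$$L(\mathcal H)=\max\{1,\operatorname{Ldim}(\mathcal H),\operatorname{Ldim}(\mathcal H^*)\},$$

$$D_k(\mathcal H)=\max\Big\{1,\ \max_{j\le k}\ \max_{h_1,\dots,h_j\in\mathcal H}\ \max_{x_1,\dots,x_j\in\mathcal X}\big|\det(h_a(x_b))_{a,b\le j}\big|^{1/j}\Big\}.$$

**Theorem 2.2.**

1. (Sauer's lemma.) A class of VC dimension at most $d$ has at most $(j+1)^d$ restrictions to $j$ points. The VC dimension is at most the Littlestone dimension.
2. (Ben-David et al., 2009.) Let $\operatorname{Ldim}(\mathcal H)\le L\le T$. There are at most $(eT/L)^L$ deterministic experts, each labeling a point from that point and the earlier points, such that on every sequence of $T$ points each $h\in\mathcal H$ agrees with some expert.
3. (Shelah and Hodges; see Alon et al., 2019, Theorem 3.) $\operatorname{Ldim}(\mathcal H)=\infty$ if and only if for every $r$ there are $y_1,\dots,y_r\in\mathcal X$ and $h_1,\dots,h_r\in\mathcal H$ with $h_t(y_s)=\mathbb I\{s\le t\}$. By symmetry, $L(\mathcal H)$ is finite whenever $\operatorname{Ldim}(\mathcal H)$ is.
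4. (Haussler, 1995.) A subset of $\{0,1\}^j$ with VC dimension at most $d$ and pairwise Hamming distances at least $a>0$ has at most $e(d+1)(2ej/a)^d$ elements.
5. (Lovász et al., 1986.) Suppose every subset of the columns of a real $j\times j$ matrix $W$ has a $\pm1$-signed sum of maximum norm at most $a$. Then $|\det W|^{1/j}\le2a$.

### 2.3 Empirical process and bootstrap

In all statements about random samples, singletons are measurable and $\mathcal H$ is a countable class of measurable functions. This serves only to ensure measurability. Let $\mathbb G_P$ be the centered Gaussian process with covariance $P(hh')-Ph\,Ph'$, and let $\rightsquigarrow$ denote weak convergence in $\ell^\infty(\mathcal H)$.

**Theorem 2.3** (Dudley, 1978; Giné and Zinn, 1991; see van der Vaart and Wellner, 1996, Section 2.8). Let $\mathcal H$ have finite VC dimension, let $m_j\to\infty$, and let $\sup_{h,h'}|Q_j(hh')-P(hh')|\to0$. If $\hat Q_j$ is the empirical distribution of $m_j$ independent draws from $Q_j$, then $\sqrt{m_j}(\hat Q_j-Q_j)\rightsquigarrow\mathbb G_P$, and the limit is tight.

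The case $Q_j=P$ is Donsker's theorem. We call a bootstrap process *consistent* if the bounded Lipschitz distance between its conditional law and the law of $\mathbb G_P$ tends to zero in probability.

## 3 Private Empirical Process

Let $L=L(\mathcal H)<\infty$, $1/n\le\epsilon\le1$ and $\delta,\beta\in(0,1/2]$. We use the notation

$$k=\lceil\epsilon n\rceil,\quad \Lambda=\log\frac{2n}{\delta\beta},\quad \epsilon_0=\frac\epsilon6,\quad\delta_0=\frac\delta{16},\quad\beta_0=\frac\beta3,\quad b=\frac{\epsilon_0}{4\log(2/\delta_0)},$$

$$\ell=10L,\qquad\kappa=2^{\ell+1},\qquad R=\kappa^\ell .$$

All unspecified choices follow fixed rules that do not look at the data.

We first construct a *net*: a finite set $N\subseteq\mathcal X$ such that hypotheses agreeing on $N$ agree on almost all records. We repeatedly select a set that misses the current net but contains many records, and then enlarge the net. There are about $\ell n$ rounds, so ordinary composition would be too expensive. We therefore enlarge the net so that every point of $\mathcal X$ lies in at most $\ell$ selected sets, and charge a record only for these rounds.

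Both steps use the following lemma. A *version space* consists of all members of a class with prescribed values on some set of points. If the class carries a rank function, the members of maximal rank in a version space are its *leaders*.

**Lemma 3.1.** Let $\mathcal F\subseteq\{0,1\}^{\mathcal Z}$ satisfy $0\le\operatorname{Ldim}(\mathcal F)\le\ell$. There are a class $\bar{\mathcal F}\supseteq\mathcal F$ and a rank $\rho:\bar{\mathcal F}\to\{0,\dots,\ell\}$ with the following properties.

1. On any set of at most $\kappa$ points, each $f\in\bar{\mathcal F}$ agrees with some member of $\mathcal F$.
2. Each $f\in\bar{\mathcal F}$ has a *support* of at most $(R+1)^\ell$ members of $\mathcal F$ such that $f$ vanishes wherever all of them vanish.
3. Every version space of $\bar{\mathcal F}$ has at most $R$ leaders.

This is a simplified variant of the rank construction of Moran and Yan (2026), which builds on Malliaris and Shelah (2014) and Malliaris and Moran (2021). The rank bonus in the sampling step below is the idea of their structural exponential mechanism. The charging argument extends the analysis of private set cover by Gupta et al. (2010).

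We apply the lemma twice. Applied to the symmetric differences $\mathcal G=\{h\oplus h':h,h'\in\mathcal H\}$, it gives a class $\bar{\mathcal G}$ with rank $\rho$. Applied to the dual of $\bar{\mathcal G}$, it gives a ranked class of *virtual points*. These are functions on $\bar{\mathcal G}$ that include the points of $\mathcal X$, and their supports can be taken to be subsets of $\mathcal X$. Appendix A.2 verifies that both applications are legitimate.

> **Algorithm 1: Private Net**
>
> **Input:** dataset $S$ of size at most $n$. **Output:** finite set $N\subseteq\mathcal X$.
>
> Set $T=\ell n+1$, $\eta=b/\sqrt\ell$, $\omega=6RT/\delta_0$ and $N_0=\emptyset$. For $t=1,\dots,T$:
>
> 1. For $x\in\mathcal X$, let $V_t(x)$ be the set of virtual points that agree with $x$ on $g_1,\dots,g_{t-1}$. Obtain $N_t$ from $N_{t-1}$ by adding the supports of all leaders of all these version spaces.
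> 2. Let $\mathcal K_t(S)$ consist of those $g\in\bar{\mathcal G}$ that vanish on $N_t$ and are leaders of their version space on $N_t\cup S$.
> 3. Draw $g_t\in\mathcal K_t(S)$ with probability proportional to $\omega^{\rho(g)}e^{\eta g(S)}$.
>
> Return $N=N_T$.

**Theorem 3.1.** Algorithm 1 is $(\epsilon_0,4\delta_0)$-insertion-private, and $\log(|N|+1)=O(L^3\Lambda)$. With probability at least $1-\beta_0$, any two members of $\mathcal H$ that agree on $N$ differ on at most $O(L^4\Lambda^2/\epsilon)$ records of $S$.

Once the net is released, the remaining problem is finite.

> **Algorithm 2: Private Sample and Bootstrap**
>
> **Input:** $S\in\mathcal X^n$, resample size $m$, number of replications $B$.
> **Output:** distribution $\tilde P_n$, replications $\mathbb G^*_1,\dots,\mathbb G^*_B$.
>
> 1. Compute $N$ by Algorithm 1. Let $\mathcal C\subseteq\mathcal H$ contain one hypothesis for each restriction of $\mathcal H$ to $N$, and write $h^\circ\in\mathcal C$ for the representative of $h$.
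> 2. Let $Y\subseteq\mathcal X$ contain one point for each vector $(h(x))_{h\in\mathcal C}$, $x\in\mathcal X$. Replace every record by its representative in $Y$.
> 3. Compute estimates $a(h)$ of $h(S)$, $h\in\mathcal C$, by Algorithm 3 in Appendix B. Round each to the nearest element of $\{0,\dots,n\}$.
> 4. Choose $\tilde S\in\mathcal X^n$ minimizing the integer $\max_{h\in\mathcal H}|a(h^\circ)-h(\tilde S)|$, and set $\tilde P_n=P_{\tilde S}$.
> 5. For $i=1,\dots,B$, draw $m$ points with replacement from $\tilde S$. With $P^*_i$ their empirical distribution, set $\mathbb G^*_i=\sqrt m(P^*_i-\tilde P_n)$.

**Privacy guarantee and accuracy.** The next result holds for arbitrary, possibly uncountable, $\mathcal X$ and $\mathcal H$.

**Theorem 3.2.**

1. Algorithm 2 is $(\epsilon,\delta)$-DP for all $m$ and $B$. For every $S\in\mathcal X^n$, with probability at least $1-\beta$,
$$\|\tilde P_n-P_S\|_{\mathcal H}=O\Big(L^{14}\Lambda^5\,\frac{D_k(\mathcal H)}{k}\Big).$$
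2. If $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, then $D_k(\mathcal H)/k\le9k^{-1/2-1/(2d)}$.
3. Suppose $\mathcal H$ contains a non-constant function and $\delta\le\epsilon/40$. For every $(\epsilon,\delta)$-DP mechanism $M$ with values in $\mathbb R^{\mathcal H}$ there is an $S\in\mathcal X^n$ such that, with probability greater than $1/10$,
$$\|M(S)-P_S\|_{\mathcal H}>\frac{D_k(\mathcal H)}{200\,k\log(ek)}.$$

*Remark 3.1.* Part 3 follows the argument of Muthukrishnan and Nikolov (2012) and is included to show that part 1 is sharp. We have not optimized the powers of $L$ and $\Lambda$. The dual dimension cannot in general be removed from a polynomial bound (Ghazi et al., 2021, Theorem 6.8).

**Consistency.** Now let $S$ consist of $n$ independent draws from $P$, and drop the assumption $L<\infty$.

**Theorem 3.3.** Fix $\epsilon\in(0,1]$, and let $\delta_n=o(n^{-1/2})$ with $\log(1/\delta_n)=n^{o(1)}$. The following are equivalent.

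- (a) $\mathcal H$ has finite Littlestone dimension.
- (b) There are $(\epsilon,\delta_n)$-DP mechanisms releasing distributions $\tilde P_n$ such that, for every $P$,
$$\sqrt n(\tilde P_n-P)\rightsquigarrow\mathbb G_P,$$
and the bootstrap from $\tilde P_n$ is consistent for every resample size $m=m_n\to\infty$.
- (c) There are $(\epsilon,\delta_n)$-DP mechanisms $M_n$ such that $\sqrt n\|M_n(S)-P\|_{\mathcal H}$ is bounded in probability for every $P$.

**Corollary 3.1.** In the situation of (b), assume $0<Ph<1$ for some $h\in\mathcal H$. For $\alpha\in(0,1)$, let $q^*$ be the empirical $(1-\alpha)$-quantile of $\|\mathbb G_1^*\|_{\mathcal H},\dots,\|\mathbb G_B^*\|_{\mathcal H}$. If $m,B\to\infty$ with $n$, then

$$\lim_{n\to\infty}\Pr\big(|\tilde P_nh-Ph|\le q^*/\sqrt n\ \text{ for all }h\in\mathcal H\big)=1-\alpha .$$

The implication from (c) to (a) follows from a stronger statement.

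**Theorem 3.4.** Let $\operatorname{Ldim}(\mathcal H)=\infty$, and let $M_n$ be $(\epsilon_n,\delta_n)$-DP with arbitrary finite $\epsilon_n$. Let $a_n>0$ satisfy $a_n\to0$ and $a_nn\delta_n\to0$. Then there is a discrete distribution $P$ such that $\Pr(\|M_n(S)-P\|_{\mathcal H}>a_n)>1/3$ for infinitely many $n$.

*Remark 3.2.*

(1) For $\delta_n=n^{-2}$, say, there is thus a dichotomy. A class either admits the classical Gaussian limit under privacy, or it forces arbitrarily slow convergence.

(2) Under pure DP or Gaussian DP (Dong et al., 2022), the conclusion of Theorem 3.4 holds for every infinite class and every $a_n\to0$. This is why we work with $(\epsilon,\delta)$-DP.

**Choice of $\epsilon$, $m$ and $B$.** Resampling is post-processing, so privacy places no restriction on $m$ and $B$. The privacy level may also tend to zero. At VC dimension $d$ and with $\Lambda=n^{o(1)}$, the error in Theorem 3.2 is $o(n^{-1/2})$ whenever $\epsilon\ge n^{-c}$ for some $c<1/(d+1)$.

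**Computational time.** The results are information-theoretic. Algorithm 1 requires unrestricted access to the class, and we do not claim that it is efficient.

## 4 Examples

### 4.1 Hyperplanes

Let $\mathcal H$ be the class of hyperplanes in $d$-dimensional projective space over a field. Along the all-one branch of a shattered tree, the points are linearly independent and lie in one hyperplane. The class is also self-dual, so $L\le d$.

Take the algebraic closure of $\mathbb F_2$ as the field, and let $q$ be a power of two. The points and hyperplanes defined over $\mathbb F_q$ give a square incidence matrix $W$ of order $v\le2q^d$ with

$$WW^\top=q^{d-1}I+\tfrac{q^{d-1}-1}{q-1}\mathbf 1\mathbf 1^\top .$$

Hence $|\det W|^{1/v}\ge q^{(d-1)/2}$. The largest $q$ with $2q^d\le k$ gives $D_k\ge c_dk^{1/2-1/(2d)}$ for a constant $c_d>0$. The optimal error is therefore $\tilde\Theta((\epsilon n)^{-1/2-1/(2d)})$, and the sample complexity of sanitization is $\tilde\Theta(\epsilon^{-1}\alpha^{-2d/(d+1)})$.

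### 4.2 Lines in the real plane

Here $L\le2$. The largest discrepancy of $k$ points and $k$ lines is $\tilde\Theta(k^{1/6})$ (Chazelle and Lvov, 2001). Hereditary discrepancy and the determinant bound agree up to logarithmic factors (Matoušek, 2013), so the optimal error is $\tilde\Theta((\epsilon n)^{-5/6})$. For the lines of Section 4.1 it is $\tilde\Theta((\epsilon n)^{-3/4})$. Thus the dimensions alone do not determine the rate.

### 4.3 Distribution functions

The half-lines $(-\infty,t]$, $t\in\mathbb Q$, have infinite Littlestone dimension. By Theorem 3.4, for $\delta_n=o(n^{-1/2})$ no private estimator of a distribution function is $\sqrt n$-consistent in Kolmogorov distance at every $P$. This is a pointwise counterpart of the minimax lower bound of Bun et al. (2015).

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.1

Call a set $\Gamma$ of functions *good* if $2\le|\Gamma|\le R+1$ and, at every point, fewer than $|\Gamma|/\kappa$ members differ from the majority value. Let $\mathcal F_0=\mathcal F$, and let $\mathcal F_{j+1}$ consist of the pointwise majorities of the good subsets of $\mathcal F_j$.

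We claim that $\operatorname{Ldim}(\mathcal F_j)\le\ell-j$ for $j\le\ell+1$. Assume this for some $j\le\ell$, and suppose that $\mathcal F_{j+1}$ shatters a tree of depth $\ell-j\le\kappa/2$. Each branch is realized by the majority of a good set $\Gamma\subseteq\mathcal F_j$. More than half of the members of $\Gamma$, hence at least two, realize the same branch. Append to each branch a point at which two such members differ. This gives a tree of depth $\ell-j+1$ shattered by $\mathcal F_j$, a contradiction. In particular, $\mathcal F_{\ell+1}=\emptyset$.

Put $\bar{\mathcal F}=\bigcup_{j\le\ell}\mathcal F_j$ and $\rho(f)=\max\{j:f\in\mathcal F_j\}$. On any $\kappa$ points, some member of a good set agrees with its majority, so property 1 follows by induction. Property 2 follows by taking as the support of a majority the union of the supports of the members.

For property 3, suppose a version space has $R+1$ leaders, of rank $j$. They form a set $\Gamma_0\subseteq\mathcal F_j$. If $\Gamma_i$ has at least two members and is not good, some point splits it into two parts, each of size at least $|\Gamma_i|/\kappa$. One part has smaller Littlestone dimension than $\Gamma_i$, and we call it $\Gamma_{i+1}$. After $\ell$ such steps we would have a set of dimension $0$ with at least $(R+1)/\kappa^\ell>1$ members, which is impossible. So some $\Gamma_i$ is good. Its majority belongs to the same version space and to $\mathcal F_{j+1}$, which contradicts the maximality of $j$. ∎

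### A.2 Proof of Theorem 3.1

We begin with two auxiliary results.

**Lemma A.1.** For any binary Boolean operation $\star$, the class $\{h\star h':h,h'\in\mathcal H\}$ and its dual have Littlestone dimension less than $10L$.

*Proof.* Consider a shattered tree of depth $10L$. In the primal case, pairs of the experts from Theorem 2.2(2) reproduce all branches, and there are at most $(10e)^{2L}$ pairs. In the dual case, present $h$ and $h'$ in turn at a node labeled $h\star h'$. Then at most $(20e)^L$ experts for $\mathcal H^*$ reproduce all branches. Each expert or pair follows exactly one branch, and both numbers are smaller than $2^{10L}$. This is a contradiction. ∎

**Lemma A.2.** Let $\mu,\mu'$ be finitely supported laws of a sequence $(q_1,\dots,q_T)$. Suppose that, given any history, the conditional laws of $q_t$ satisfy $p_t'(q)\propto p_t(q)e^{a_t(q)}$, where $a_t$ may depend on the history. If $|a_t|\le b$ and $\sum_ta_t(q_t)^2\le b^2$ for every possible sequence, then $\mu\approx_{\epsilon_0,\delta_0}\mu'$.

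*Proof.* Put $r=1/(4b)\ge1$ and $u=ra_t$, so that $|u|\le1/4$. Let $\mathbb E'$ denote expectation under $p_t'$. We have $p_t'/p_t=e^{a_t}\,\mathbb E'e^{-a_t}$, and Jensen's inequality gives $(p_t'/p_t)^r\le e^u\,\mathbb E'e^{-u}$.

For $|u|\le1/4$ we have $e^{u-3u^2}\le1+u-u^2$ and $e^{-u}\le1-u+u^2$. With $v=\mathbb E'(u-u^2)$, it follows that

$$\mathbb E'\big[(p_t'/p_t)^re^{-3u^2}\big]\le(1+v)(1-v)\le1 .$$

Iterating over $t$ and using $\sum_tr^2a_t(q_t)^2\le1/16$ yields $\mathbb E_{\mu'}(\mu'/\mu)^r\le e^{3/16}\le2$. By Markov's inequality,

$$\mu'(\mu'/\mu>e^{\epsilon_0})\le2e^{-r\epsilon_0}=\delta_0 .$$

The assumptions are symmetric in $\mu$ and $\mu'$ after replacing $a_t$ by $-a_t$, so the claim follows. ∎

**The algorithm is well defined.** By Lemma A.1, $\mathcal G$ and its dual have Littlestone dimension at most $\ell$. By Lemma 3.1(1), $\bar{\mathcal G}$ has VC dimension at most $\ell$.

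The dual of $\bar{\mathcal G}$ also has Littlestone dimension at most $\ell$. Indeed, a shattered dual tree of depth $\ell+1$ is witnessed by $\kappa$ points. Each function in the tree could be replaced by a member of $\mathcal G$ with the same values on these points. This justifies the second application of Lemma 3.1.

By Sauer's lemma there are at most $t^\ell$ distinct sets $V_t(x)$. Hence $|N|\le T^{\ell+1}(R+1)^{\ell+1}$, which gives the size bound. Similarly, $1\le|\mathcal K_t(S)|\le(n+1)^\ell R$, where the lower bound holds because $0\in\mathcal G$.

**Each point is covered at most $\ell$ times.** Since $g_t$ vanishes on $N_t$, Lemma 3.1(2) shows that every leader of $V_t(x)$ takes the value $0$ at $g_t$. If $g_t(x)=1$, the non-empty set $V_{t+1}(x)\subseteq V_t(x)$ therefore contains none of these leaders, and its maximal rank is strictly smaller. Consequently, for every possible run,

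$$\sum_{t=1}^Tg_t(x)\le\ell\qquad\text{for all }x\in\mathcal X.\tag{1}$$

**Accuracy.** Let

$$K=\eta^{-1}\log\big((n+1)^\ell R\,\omega^\ell T/\beta_0\big)=O(L^4\Lambda^2/\epsilon).$$

In each round, the candidates whose count $g(S)$ is at least $K$ below the largest count have total probability at most $|\mathcal K_t(S)|\,\omega^\ell e^{-\eta K}\le\beta_0/T$. Moreover, every $g\in\mathcal G$ vanishing on $N_t$ has the same count as some candidate. So, with probability at least $1-\beta_0$, we have $g(S)\le g_t(S)+K$ for all $t$ and all such $g$.

By (1), $\sum_tg_t(S)\le\ell n<T$, so $g_t(S)=0$ for some $t$. If $h$ and $h'$ agree on $N\supseteq N_t$, it follows that $(h\oplus h')(S)\le K$.

**Privacy.** Let $S'$ be $S$ with $x$ inserted, and let $\mu,\mu'$ be the corresponding laws of $(g_1,\dots,g_T)$. Given the history, $N_t$ does not depend on the data. A leader remains a leader of every smaller version space containing it, so $\mathcal K_t(S)\subseteq\mathcal K_t(S')$.

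Let $\tilde\mu$ be the law of the process that uses the weights of $S'$ and the candidate sets of $S$. By (1), Lemma A.2 applies with $a_t(g)=\eta g(x)$ and gives $\mu\approx_{\epsilon_0,\delta_0}\tilde\mu$.

Now fix a non-empty version space on $N_t\cup S$ whose members vanish on $N_t$. Let $j$ be its maximal rank and $c$ the common count of its members on $S$. It contains at most $2R$ members of $\mathcal K_t(S')\setminus\mathcal K_t(S)$, each of $S'$-weight at most $\omega^{j-1}e^{\eta(c+1)}$. It also contains a member of $\mathcal K_t(S)$ of $S'$-weight at least $\omega^je^{\eta c}$.

Summing over these version spaces, a round on $S'$ leaves $\mathcal K_t(S)$ with probability at most $2Re^\eta/\omega\le\delta_0/T$. Hence $\tilde\mu$ and $\mu'$ have total variation distance at most $\delta_0$. Since $1+e^{\epsilon_0}\le4$, we obtain $\mu\approx_{\epsilon_0,4\delta_0}\mu'$. ∎

### A.3 Proof of Theorem 3.2

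**Part 1.** Theorem 3.1, Proposition B.1 and composition show that Algorithm 2 is $(3\epsilon_0,6\delta_0)$-insertion-private. A replacement is a deletion followed by an insertion. Since $6(1+e^{1/2})\le16$, Theorem 2.1(2) shows that the algorithm is $(\epsilon,\delta)$-DP.

Sauer's lemma gives $|\mathcal C|\le(|N|+1)^L$ and $|Y|\le(|\mathcal C|+1)^L$. Thus $\log|\mathcal C|=O(L^4\Lambda)$ and $\log|Y|=O(L^5\Lambda)$. Step 2 does not change the counts of members of $\mathcal C$. By Proposition B.1, the unrounded estimates therefore have error at most

$$E=O\big(L^{14}\Lambda^5D_k(\mathcal H)/\epsilon\big).$$

Rounding at most doubles this error. Together with Theorem 3.1, we get $|a(h^\circ)-h(S)|\le2E+K$ for all $h\in\mathcal H$, with probability at least $1-\beta$. Since $S$ is a competitor in step 4,

$$\|\tilde P_n-P_S\|_{\mathcal H}\le2(2E+K)/n .$$

The claim follows from $k\le2\epsilon n$.

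**Part 2.** Consider a non-singular $j\times j$ matrix $W=(h_a(x_b))$. Order its rows so that each row has the largest possible Hamming distance $d_i$ from the set of earlier rows, and put $d_1=j$. The first $i$ rows are $d_i$-separated, so Theorem 2.2(4) gives $d_i\le4e^2j\,i^{-1/d}$.

Subtracting from each row its nearest earlier row does not change the determinant. Hadamard's inequality then gives

$$(\det W)^2\le\prod_{i\le j}d_i\le(4e^2j)^j(j!)^{-1/d}\le\big(4e^3j^{1-1/d}\big)^j .$$

The claim follows because $2e^{3/2}<9$.

**Part 3.** Fix $x_0\in\mathcal X$, and let $D'$ be the maximum of $|\det W'|^{1/j}$ over all matrices $W'=(h_a(x_b)-h_a(x_0))$ of order $j\le k$. A non-constant hypothesis shows that $D'\ge1$. The matrix $(h_a(x_b))$ arises from $W'$ by adding the same $0/1$ vector to each column. By multilinearity and cofactor expansion, its determinant is at most $(1+j^2)D'^j$ in absolute value. Hence $D_k(\mathcal H)\le3D'$.

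Fix a matrix $W'$ attaining $D'$. Suppose $M$ has error at most $\alpha$ with probability at least $9/10$ on every dataset. Put $s=\lfloor n/k\rfloor$, so that $s\ge n/(2k)$ and $s\epsilon\le1$.

Take any $i$ columns of $W'$, with points $x_1,\dots,x_i$, and let $z$ be uniform on $\{0,1\}^i$. Form a dataset with $i$ blocks of $s$ records. Block $a$ consists of copies of $x_a$ if $z_a=1$ and of $x_0$ otherwise. All remaining records equal $x_0$. Let $\hat z$ be the bit vector whose dataset best fits the output of $M$, in maximum norm over the hypotheses defining $W'$.

By Theorem 2.1(2), flipping one bit gives $\approx_{1,\delta'}$ with $\delta'\le(e-1)/40$. Therefore

$$\Pr(\hat z_a\ne z_a)\ge\frac{1-\delta'}{1+e}\ge\frac14\qquad\text{for every }a.$$

So $\hat z-z$ has at least $i/8$ non-zero entries with probability at least $1/8$. This event intersects the event that $M$ is accurate. On the intersection, $\hat z-z$ defines a signed sum of at least $i/8$ of the columns with maximum norm at most $2\alpha n/s\le4k\alpha$.

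Repeating this argument on the remaining columns signs all of them in at most $1+8\log k$ steps. Theorem 2.2(5) gives

$$D_k(\mathcal H)\le3D'\le24k\alpha(1+8\log k)\le192k\alpha\log(ek).$$

This is false for $\alpha=D_k(\mathcal H)/(200k\log(ek))$. ∎

### A.4 Proof of Theorem 3.3 and Corollary 3.1

**(a) implies (b).** The class $\mathcal H_2=\{hh':h,h'\in\mathcal H\}$ contains $\mathcal H$. By Theorem 2.2(3) and Lemma A.1, $L(\mathcal H_2)<\infty$. For large $n$, run Algorithm 2 for $\mathcal H_2$ with $\beta=1/n$.

As the class is countable, so are $\bar{\mathcal G}$ and the set of possible outputs $\tilde S$. Membership in $\mathcal K_t(S)$ is a countable Boolean combination of events $\{g(x_i)=1\}$. The mechanism is therefore measurable in the data.

Parts 1 and 2 of Theorem 3.2 give $\|\tilde P_n-P_S\|_{\mathcal H_2}=o_P(n^{-1/2})$. Donsker's theorem and Slutsky's lemma now yield $\sqrt n(\tilde P_n-P)\rightsquigarrow\mathbb G_P$. Applied to $\mathcal H_2$, they also show that $\|\tilde P_n-P\|_{\mathcal H_2}\to0$ in probability.

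By Theorem 2.3, the bounded Lipschitz distance between $\mathbb G_P$ and the empirical process of $m$ draws from $Q$ tends to zero as $m\to\infty$ and $\|Q-P\|_{\mathcal H_2}\to0$. Taking $Q=\tilde P_n$ proves consistency of the bootstrap.

**(b) implies (c).** This follows from the continuous mapping theorem.

**(c) implies (a).** Since $\delta_n=o(n^{-1/2})$, there is a sequence $a_n\to0$ with $\sqrt n\,a_n\to\infty$ and $a_nn\delta_n\to0$. If the Littlestone dimension were infinite, Theorem 3.4 would contradict (c).

**The corollary.** Let $F$ be the distribution function of $\|\mathbb G_P\|_{\mathcal H}$. It is continuous, because $\mathbb G_P$ is tight, centered, Gaussian and not identically zero (Davydov et al., 1998, Theorem 11.1).

Bootstrap consistency, Pólya's theorem and the Dvoretzky–Kiefer–Wolfowitz inequality show that the empirical distribution function of the $\|\mathbb G_i^*\|_{\mathcal H}$ converges to $F$ uniformly in probability. Hence $F(q^*)\to1-\alpha$ in probability.

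The variable $U_n=F(\sqrt n\|\tilde P_n-P\|_{\mathcal H})$ is asymptotically uniform on $[0,1]$. The coverage probability lies between $\Pr(U_n<F(q^*))$ and $\Pr(U_n\le F(q^*))$, and both tend to $1-\alpha$. ∎

### A.5 Proof of Theorem 3.4 and Remark 3.2(2)

We combine Baire's theorem and amplification by subsampling with the Ramsey argument of Alon et al. (2019). Let $\mathcal X_0$ be a countable set containing configurations $y_1,\dots,y_r$ as in Theorem 2.2(3) for every $r$. Suppose the conclusion fails for all distributions on $\mathcal X_0$.

**Step 1: uniformity on a ball.** These distributions form a complete metric space under total variation. It is the union over $n_0$ of the sets

$$\mathcal P_{n_0}=\big\{P:\ \Pr\nolimits_{S\sim P^n}(\|M_n(S)-P\|_{\mathcal H}\le a_n)\ge2/3\ \text{ for all }n\ge n_0\big\}.$$

Moving $P$ by $v$ changes the norm by at most $v$ and the law of $S$ by at most $nv$, so these sets are closed. By Baire's theorem, one of them contains a ball. Hence there are $n_0$, $P_0$ and $w\in(0,1)$ such that

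$$(1-w)P_0+wQ\in\mathcal P_{n_0}\qquad\text{for all distributions }Q\text{ on }\mathcal X_0.\tag{2}$$

Fix $n\ge n_0$ with $4a_n\le w$ and $4a_nn\delta_n\le1/10$. Put $\zeta=1/(10(1+3n))$.

**Step 2: subsampling.** Take a configuration of length $r$, and define a mechanism $A$ on inputs $(s_1,\dots,s_n)\in[r]^n$ as follows. Permute the points $y_{s_j}$ at random. Independently keep each with probability $w$, and otherwise replace it by a draw from $P_0$. Run $M_n$ on the result, and output the bits

$$f(t)=\mathbb I\{M_nh_t-(1-w)P_0h_t>3a_n/2\},\qquad t\in[r].$$

Each input is used only with probability $w$, so $A$ is $(\epsilon_n,w\delta_n)$-DP.

Color each subset $\{s_0<\dots<s_n\}$ of $[r]$ by the $n+1$ probabilities that $f(s_i)=1$ on the input $(s_j)_{j\ne i}$, rounded down to multiples of $\zeta$. The number of colors does not depend on $r$. For large $r$, Ramsey's theorem therefore gives an arbitrarily large set $I\subseteq[r]$ and numbers $p_0,\dots,p_n$ with the following property. If the input consists of distinct elements of $I\setminus\{t\}$, exactly $i$ of which are below $t\in I$, then

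$$p_i\le\Pr(f(t)=1)\le p_i+\zeta .$$

**Step 3: the increments are small.** We claim that, if $I$ is large enough,

$$p_i-p_{i-1}\le w\delta_n+3\zeta\qquad(i=1,\dots,n).\tag{3}$$

Fix the $i-1$ smallest and the $n-i$ largest elements of $I$ as inputs. Between them, choose elements $s_1<t_1<\dots<s_v<t_v$ of $I$. Let $\mu_a$ be the law of $f$ when the remaining input is $s_a$.

In $L^2(\mu_1)$, put $\phi_a=\min\{\mu_a/\mu_1,e^{\epsilon_n}\}$ and $\psi_j=f(t_j)$. Privacy gives $\sum_f(\mu_a(f)-e^{\epsilon_n}\mu_1(f))_+\le w\delta_n$. Hence

$$0\le\mu_a(f(t_j)=1)-\langle\phi_a,\psi_j\rangle\le w\delta_n .$$

Suppose (3) fails, and put $c=p_{i-1}+2\zeta\in[0,1]$. Then $\langle\phi_a,\psi_j\rangle-c$ is at least $\zeta$ for $a\le j$ and at most $-\zeta$ for $a>j$. Thus the vectors $(\phi_a,-c)$ realize $v$ thresholds on the examples $(\psi_j,1)$ with margin $\zeta$.

The perceptron makes at most $2(e^{2\epsilon_n}+1)/\zeta^2$ mistakes on any sequence labeled by one of these thresholds (Novikoff, 1962). On the other hand, binary search forces $\lfloor\log_2v\rfloor$ mistakes. For large $v$ this is a contradiction, which proves (3).

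**Step 4: conclusion.** Let $t'=\min I$. For large $I$, we can choose $t''\in I$ such that the fraction $\pi$ of elements of $I\setminus\{t',t''\}$ below $t''$ satisfies $3a_n\le w\pi\le4a_n$. Draw the inputs of $A$ independently and uniformly from $I\setminus\{t',t''\}$.

Then $M_n$ receives an independent sample from a distribution of the form (2). With probability at least $2/3$, we thus have $f(t')=0$ and $f(t'')=1$. It follows that $\mathbb E[f(t'')-f(t')]\ge1/3$.

However, the expected number of inputs below $t''$ is $n\pi$. Bounding the probability of a repeated input and using (3), we obtain

$$\mathbb E[f(t'')-f(t')]\le\frac{n^2}{|I|-2}+\zeta+n\pi(w\delta_n+3\zeta)\le\frac{n^2}{|I|-2}+\frac15 .$$

This is smaller than $1/3$ for large $I$, a contradiction. ∎

**Proof of Remark 3.2(2).** An infinite class pairwise separates the points of some countably infinite set $\mathcal X_0$. Apply Step 1 to this set, and fix $n\ge n_0$ with $2a_n<w$. Let $P_y$ be the mixture (2) with $Q$ the point mass at $y$.

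The events $E_y=\{\|M_n(S)-P_y\|_{\mathcal H}\le a_n\}$ are disjoint, and $E_y$ has probability at least $2/3$ under $P_y$. Under pure or Gaussian DP, group privacy gives a finite $\epsilon'$ with $M_n(S)\approx_{\epsilon',1/3}M_n(S')$ for all $S,S'\in\mathcal X^n$. So under one fixed distribution, infinitely many disjoint events have probability at least $e^{-\epsilon'}/3$. This is impossible. ∎

## B Details on the mechanism for finite classes

Let $\mathcal C\subseteq\mathcal H$ and $Y\subseteq\mathcal X$ be finite. Put

$$D=D_k(\mathcal H),\quad\lambda=1+\log k,\quad\sigma^2=eD^2\lambda,\quad\tau=6D\lambda,\quad J=\lfloor\log_2|Y|\rfloor+1 .$$

We run the select-and-update scheme of Hardt et al. (2012) on Gram–Schmidt residuals, using the second-order update of Cesa-Bianchi et al. (2007). Factorizing queries as they arrive, and passing from average to worst-case column norms, are ideas of Nikolov et al. (2026).

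For non-empty $A\subseteq Y$, let $L^2(A)$ refer to the uniform distribution on $A$. Given $h_1,h_2,\ldots\in\mathcal C$, let $r_{t,h}$ be the residual of $h$ after orthogonal projection in $L^2(A)$ onto the span of $h_1,\dots,h_{t-1}$.

**Lemma B.1.** Let $t\le k$. Then $\sum_{s<t}\|r_{s,h_s}\|_{L^2(A)}^2\le\sigma^2$. Moreover, there are Euclidean vectors $u_{t,h}$ and $z_{t,y}$ such that, for all $h\in\mathcal C$ and $y\in A$,

$$h(y)=r_{t,h}(y)+\langle u_{t,h},z_{t,y}\rangle,\qquad\|u_{t,h}\|\le\sigma,\qquad\frac1{|A|}\sum_{y\in A}\|z_{t,y}\|^2\le\lambda .$$

*Proof.* By the Cauchy–Binet formula, the Gram determinant of any $j\le k$ members of $\mathcal C$ is at most

$$\binom{|A|}{j}\frac{D^{2j}}{|A|^j}\le\Big(\frac{eD^2}j\Big)^j.\tag{4}$$

The product of any $j$ of the numbers $\|r_{s,h_s}\|^2$ is at most the Gram determinant of the corresponding $h_s$, because projecting onto a smaller span leaves a larger residual. The $j$-th largest of these numbers is therefore at most $eD^2/j$. Summing over $j$ proves the first claim.

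Let $p_h=h-r_{t,h}$. Construct an orthonormal basis $e_1,e_2,\dots$ of the span of the $p_h$ by Gram–Schmidt, at each step using the $p_h$ farthest from the current span. There are fewer than $k$ steps, and the successive distances $d_j$ are non-increasing. Projection does not increase Gram determinants, so (4) gives $d_j^2\le eD^2/j$.

The coefficients $c_{h,i}=\langle p_h,e_i\rangle$ thus satisfy $\sum_{i\ge j}c_{h,i}^2\le eD^2/j$. Summing over $j$ gives $\sum_ii\,c_{h,i}^2\le\sigma^2$. The vectors $u_{t,h}=(\sqrt i\,c_{h,i})_i$ and $z_{t,y}=(e_i(y)/\sqrt i)_i$ have the required properties. ∎

The algorithm uses the parameters

$$\eta'=\frac b{\tau\sqrt J},\qquad\theta=\frac{2\tau nJ}k,\qquad\gamma=\frac1{\eta'}\log\frac{3|\mathcal C|Jk}{\beta_0},\qquad s_0^2=\frac{8\lambda\log(2/\delta_0)}{\epsilon_0^2}.$$

> **Algorithm 3: Release for a Finite Class**
>
> **Input:** dataset $S$ of at most $n$ points of $Y$. **Output:** estimates $a(h)$, $h\in\mathcal C$.
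>
> Set $A=Y$. While $A\neq\emptyset$, run the following *phase*. Let $\nu_1$ be uniform on $Y$, and for $t=1,\dots,k$:
>
> 1. Apply Lemma B.1 to $A$ and the hypotheses selected earlier in this phase. Set
> $$A_t=\Big\{y\in A:\ \sum_{s<t}r_{s,h_s}(y)^2\le4\sigma^2,\ \ \|z_{t,y}\|^2\le4\lambda\Big\}.$$
> Let $f_{t,h}$ equal $r_{t,h}$ on $A_t$ and $0$ on $Y\setminus A_t$.
> 2. Give each pair $(h,\varsigma)\in\mathcal C\times\{\pm1\}$ the score $\varsigma\,(f_{t,h}(S)-n\,\nu_tf_{t,h})$, and give the symbol *stop* the score $\theta+2\gamma$. Draw one of them with probability proportional to $\exp(\eta'\cdot\text{score})$.
> 3. If *stop* is drawn, store $A_t,\nu_t,f_{t,\cdot},u_{t,\cdot},z_{t,\cdot}$, replace $A$ by $A\setminus A_t$, and end the phase.
> 4. If $(h_t,\varsigma_t)$ is drawn, put $\varphi_t=\varsigma_tf_{t,h_t}$ and $\nu_{t+1}(y)\propto\nu_t(y)\big(1+\varphi_t(y)/(2\tau)\big)$.
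>
> If a phase completes $k$ rounds without *stop*, return zeros. Otherwise, mark the objects stored in phase $i$ by a superscript, draw independent $\xi^i\sim N(0,s_0^2I)$, and return
> $$a(h)=\sum_i\Big(n\,\nu^if^i_h+\Big\langle u^i_h,\ \xi^i+\sum_{y\in S:\ y\in A^i}z^i_y\Big\rangle\Big).$$

**Proposition B.1.** Algorithm 3 is $(2\epsilon_0,2\delta_0)$-insertion-private. For $S\in Y^n$, with probability at least $1-2\beta_0$,

$$\max_{h\in\mathcal C}|a(h)-h(S)|=O\Big(\frac{DJ^2\Lambda^2}\epsilon\log\frac{3|\mathcal C|Jk}{\beta_0}\Big).$$

*Proof.* By Lemma B.1 and Markov's inequality, $|A_t|\ge|A|/2$. There are thus at most $J$ phases.

For $y\in A_t$ we have $|r_{t,h}(y)|\le1+2\sigma\sqrt\lambda\le3\sigma\sqrt\lambda\le\tau$. For a given $y$, consider the last update of a phase at which $y\in A_t$. The definition of $A_t$ shows that, in every possible run of the phase,

$$\sum_t\varphi_t(y)^2\le4\sigma^2+9\sigma^2\lambda\le\tau^2\qquad\text{for all }y\in Y.\tag{5}$$

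*Privacy.* Given the earlier selections, only the terms $f_{t,h}(S)$ in the scores depend on the data. Inserting $y$ adds $\eta'\varsigma f_{t,h}(y)$ to the exponent of $(h,\varsigma)$ and nothing to the exponent of *stop*. These increments are bounded by $\eta'\tau\le b$. By (5), the squares of the realized increments sum to at most $J\eta'^2\tau^2=b^2$.

Lemma A.2 therefore shows that the whole sequence of selections, padded to length $Jk$, is $(\epsilon_0,\delta_0)$-insertion-private. The stored sets $A^i$ are disjoint, so an insertion changes the concatenated sums of the $z^i_y$ by at most $2\sqrt\lambda$. Parts 1 and 3 of Theorem 2.1 complete the privacy proof.

*Accuracy.* With probability at least $1-\beta_0$, every selection has a score within $\gamma$ of the maximum. Assume this event, and suppose that a phase has $k$ rounds without *stop*. Each selected score then exceeds $\theta$.

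Using $v-v^2\le\log(1+v)\le v$ for $|v|\le1/2$ together with (5), we get for every $y\in Y$

$$0\ge\log\nu_{k+1}(y)\ge-\log|Y|+\frac1{2\tau}\sum_{t=1}^k\big(\varphi_t(y)-\nu_t\varphi_t\big)-\frac14 .$$

Summing over the $n$ records shows that the selected scores total at most $2\tau n(\log|Y|+1/4)\le k\theta$. This is a contradiction, so every phase ends with *stop*.

When *stop* is drawn, all scores are at most $\theta+3\gamma$. Hence

$$|f^i_h(S)-n\,\nu^if^i_h|\le\theta+3\gamma\qquad\text{for all }i\text{ and }h .$$

The sets $A^i$ partition $Y$, so Lemma B.1 gives

$$h(S)=\sum_i\Big(f_h^i(S)+\Big\langle u_h^i,\sum_{y\in S:\ y\in A^i}z_y^i\Big\rangle\Big).$$

Finally, $\sum_i\langle u^i_h,\xi^i\rangle$ is a centered Gaussian variable with variance at most $J\sigma^2s_0^2$. Except on a further event of probability $\beta_0$, all errors are therefore at most

$$J(\theta+3\gamma)+\sigma s_0\sqrt{2J\log(2|\mathcal C|/\beta_0)} .$$

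Inserting the parameters and using $n/k\le1/\epsilon$ and $\lambda=O(\Lambda)$ gives the stated bound. ∎
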